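# A Short Convergence Proof for the Orthant Based Proximal Stochastic Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Orthant Based Proximal Stochastic Gradient Method (OBProx-SG) of Chen et al. solves $\ell_1$-regularized problems by alternating proximal steps with projections onto orthant faces. Its main theorem gives stationarity for non-convex objectives, and linear convergence up to a noise floor for strongly convex ones. We give a short, self-contained proof of both statements, with the original rate and step size range. The key observation is that, under the noise hypothesis of the theorem, sampling never reverses the sign of an entry of the proximal update. Hence the $\ell_1$ norm commutes with the expectation, and one inequality covers both kinds of step. Two examples show that the stationarity statement fails without the noise hypothesis, and that the constant in the noise floor must depend on the length of the orthant phase.

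**Keywords:** Stochastic Learning · Sparsity · Convergence Analysis

## 1 Introduction

Sparse models are commonly trained by adding an $\ell_1$ penalty to an empirical loss. This leads to the problem

$$
\min_{x\in\mathbb R^n}\ \Big\{F(x):=f(x)+\lambda\|x\|_1\Big\},\qquad f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}
$$

with $\lambda>0$ and continuously differentiable $f_i$. The proximal stochastic gradient method (Prox-SG) [6] is cheap when $N$ is large, but its iterates are seldom sparse. Chen et al. [2] therefore interleave it with a stochastic form of the orthant projection of [1]. Their main result [2, Theorem 1] is the convergence of this alternating method, OBProx-SG.

For smooth objectives, results of this type have a very short proof. Karimi, Nutini and Schmidt [8, Theorem 4] average the descent lemma and apply the Polyak–Łojasiewicz (PL) inequality, which gives the factor $1-2\alpha\mu$ for step size $\alpha$. Two obstacles arise for (1). First, noise can raise the expected $\ell_1$ norm by order $\alpha$, whereas the argument tolerates only order $\alpha^2$. Second, the PL inequality becomes false when the gradient is replaced by the gradient mapping, as $F(x)=x^2/2+|x|$ shows near zero.

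General analyses of Prox-SG use large mini-batches [7] or the Moreau envelope [4,5], and do not cover orthant projections. A sequel to [2] handles a related projection by separating the truncated variables from the others and proving that the sampled objective decreases [3, Lemma 1]. Such a bound does not by itself control $F$, because the new iterate depends on the sample. The proofs of [2] are deferred to an appendix that was not available to us, so we make no line-by-line comparison with them. We know of no later proof of the theorem.

**Our Contributions.** We reduce the theorem to the argument for the smooth case, using no lemma from [2] or [3].

- We show that, for either kind of step, the linearized objective has the same expected value after the stochastic update as after the noise-free one (Lemma 1). No sampled objective, variance estimate or auxiliary potential is needed.
- We obtain all the required decrease from one optimality condition, tested at two points (Lemma 2). This gives exactly the factor $1-2\alpha\mu$.
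- We make the constant of the theorem explicit, and use two examples to show which parts of the statement cannot be improved.

The final recursion follows [8]. The estimates inside Lemma 2 are standard for gradient mappings; see [9, Section 2.2.3] and [7, Lemma 1]. Its last conclusion is a variant of the proximal PL inequality of [8]. We have not seen Lemma 1 elsewhere.

## 2 The OBProx-SG Method

We recall the method of [2]. The starting point $x_0$ and the step sizes $\alpha_k>0$ are deterministic. For a mini-batch $\mathcal B\subseteq\{1,\dots,N\}$, let $f_{\mathcal B}$ be the average of the $f_i$ with $i\in\mathcal B$. The mini-batches $\mathcal B_k$ are drawn independently, with $\mathbb E\nabla f_{\mathcal B_k}=\nabla f$. We write $\|\cdot\|$ for the Euclidean norm.

**Prox-SG Step.** The proximal mapping of $\tau\|\cdot\|_1$ applies the soft threshold $S_\tau(t):=\operatorname{sign}(t)\max\{|t|-\tau,0\}$ to each entry. Put

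$$
p_{\eta,\mathcal B}(x):=S_{\eta\lambda}\big(x-\eta\nabla f_{\mathcal B}(x)\big),\qquad p_{\eta}(x):=S_{\eta\lambda}\big(x-\eta\nabla f(x)\big).
$$

This step sets $x_{k+1}=p_{\alpha_k,\mathcal B_k}(x_k)$.

**Orthant Step.** At any iteration, let $s:=\operatorname{sign}(x_k)$ and define

$$
\mathcal O_k:=\{x:\operatorname{sign}([x]_i)\in\{0,s_i\}\text{ for all }i\},\qquad \widetilde F_{\mathcal B_k}(x):=f_{\mathcal B_k}(x)+\lambda s^Tx .
$$

This step sets $x_{k+1}=\operatorname{Proj}_{\mathcal O_k}\big(x_k-\alpha_k\nabla\widetilde F_{\mathcal B_k}(x_k)\big)$, with the Euclidean projection. Checking $s_i=1,-1,0$ shows that it keeps exactly those entries of the Prox-SG update that have the current sign:

$$
[x_{k+1}]_i=s_i\max\big\{s_i[p_{\alpha_k,\mathcal B_k}(x_k)]_i,\,0\big\}.\tag{2}
$$

**Switching Mechanism.** Given positive integers $N_{\mathcal P}$ and $N_{\mathcal O}$, the method takes a Prox-SG Step when $k$ lies in

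$$
\mathcal P:=\{k\ge0: k\bmod (N_{\mathcal P}+N_{\mathcal O})<N_{\mathcal P}\},
$$

and an Orthant Step otherwise.

## 3 Convergence Analysis

The gradient mapping and its sampled version are

$$
\mathcal G_\eta(x):=\frac{x-p_\eta(x)}{\eta},\qquad \mathcal G_{\eta,\mathcal B}(x):=\frac{x-p_{\eta,\mathcal B}(x)}{\eta}.
$$

We use the following standing hypotheses of [2].

**Assumption 1.** *$F$ attains its minimum $F^*$ at a point $x^*$. The iterates lie in a set $\mathcal X$, which is either the level set $\mathcal L:=\{x:F(x)\le F(x_0)\}$ or any convex set with non-empty interior. For every $k$:*

*(a) for every possible $\mathcal B_k$, the gradient $\nabla f_{\mathcal B_k}$ is $L$-Lipschitz on $\mathcal X$, and $\|\nabla\widetilde F_{\mathcal B_k}(x_k)\|\le M$;*

*(b) $\mathbb E\,\mathcal G_{\alpha_k,\mathcal B_k}(x)=\mathcal G_{\alpha_k}(x)$ for all $x\in\mathcal X$.*

Part (a) comes from [2, Assumption 1], where the bounds are imposed on $\mathcal L$. They apply to the method only if the iterates stay there. We make this explicit and also allow other regions.

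Part (b) is the zero-mean condition $\mathbb E_{\mathcal B}[e(x)]=0$ stated just before Theorem 1 of [2]. It is attributed there to random sampling, but Section 4.1 shows that it is a separate hypothesis which the theorem needs. The variance bound assumed in [2] is not used.

**Theorem 1** (Chen et al. [2, Theorem 1]). *Let Assumption 1 hold, with $N_{\mathcal P}$ and $N_{\mathcal O}$ finite.*

*(i) If $\sum_k\alpha_k^2<\infty$ and $\sum_{k\in\mathcal P}\alpha_k=\infty$, in particular if $\alpha_k$ is of order $1/k$, then*

$$
\liminf_{k\to\infty}\mathbb E\|\mathcal G_{\alpha_k}(x_k)\|^2=0 .
$$

*(ii) If $f$ is $\mu$-strongly convex and $\alpha_k\equiv\alpha<\min\{\frac1{2\mu},\frac1L\}$, then for all $k\ge0$,*

$$
\mathbb E[F(x_{k+1})-F^*]\le(1-2\alpha\mu)^{\kappa_{\mathcal P}}[F(x_0)-F^*]+\frac{LC^2}{2\mu}\alpha,\tag{3}
$$

*where $\kappa_{\mathcal P}:=|\mathcal P\cap\{0,\dots,k\}|$ and $C^2:=\frac12(N_{\mathcal O}+1)M^2$.*

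In [2] the step size in (i) is written $\mathcal O(1/k)$. A lower bound has to be understood, since summable steps can stall far from every stationary point. Our condition covers $\alpha_k=\Theta(1/k)$, as well as every non-increasing, non-summable sequence that is $\mathcal O(1/k)$. The statement in [2] leaves $C$ unspecified. Our value is independent of $k$, $\alpha$ and $N_{\mathcal P}$, and equals $M$ when $N_{\mathcal O}=1$.

The complete proof is in Appendix A. Each bound on the step size has one role in it: $\alpha<1/L$ makes the proximal update monotone in each coordinate, and $\alpha<1/(2\mu)$ turns the decrease of the linearized objective into a contraction.

## 4 Examples

In both examples $\lambda=1$, $N=2$, and each mini-batch is one uniformly chosen index.

### 4.1 The zero-mean condition cannot be dropped

Let $n=1$, $f_1(x)=2x$, $f_2(x)=-2x$ and $\alpha_k=1/(k+2)$. Then $F(x)=|x|$, and Assumption 1(a) holds on $\mathbb R$ with $M=3$. Moreover $|\mathcal G_\eta(x)|=\min\{|x|/\eta,1\}$.

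Call a draw *outward* if it selects $f_2$ when $x_k\ge0$, or $f_1$ when $x_k<0$. Given the past, this has probability $1/2$. An outward draw gives $|x_{k+1}|=|x_k|+\alpha_k$ in a Prox-SG Step, and also in an Orthant Step with $x_k\ne0$.

For $k\ge1$, let $j$ be the last index in $\mathcal P$ before $k$, so that $k-j\le N_{\mathcal O}+1$. If draws $j,\dots,k-1$ are all outward, then $|x_k|\ge\alpha_j\ge\alpha_k$. Hence

$$
\mathbb E|\mathcal G_{\alpha_k}(x_k)|^2\ge2^{-N_{\mathcal O}-1}\qquad\text{for all }k\ge1,
$$

and Theorem 1(i) fails without (b). The same mechanism underlies the known failure of Prox-SG to identify the support of a solution [10].

### 4.2 The constant must depend on $N_{\mathcal O}$

Write $x=(u,w)$ and let

$$
q(x):=\tfrac12(u-3)^2+\tfrac12(w-u+2)^2,\qquad f_{1,2}(x):=q(x)-u-w\pm2u .
$$

We may take $\mu=1/3$ and $L=3$. On $\mathcal X:=[1,5]\times[0,3]$ we have $F=q$, with $x^*=(3,1)$ and $F^*=0$. For $\alpha<1/3$, a Prox-SG Step from $\mathcal X$ reads

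$$
u^+=(1-2\alpha)u+\alpha(w+5\mp2),\qquad w^+=\max\{(1-\alpha)w+\alpha(u-2),0\}.
$$

An Orthant Step is the same, except that it preserves $w=0$. Both steps map $\mathcal X$ into itself, and the noise is additive with mean zero. So Assumption 1 holds, with constants independent of $\alpha$ and $N_{\mathcal O}$.

While $w$ stays positive, repeated draws of $f_1$ perform gradient descent on $q+2u$. Each such step multiplies the distance to its minimizer $(1,-1)$ by at most $1-\alpha/3$. On $\mathcal X$ that distance lies in $[1,6]$. Thus, if $6(1-\alpha/3)^m<1$, any $m$ consecutive draws of $f_1$ force $w$ to reach zero.

The first orthant phase therefore ends with $w=0$ with probability at least $1-(1-2^{-m})^{\lfloor N_{\mathcal O}/m\rfloor}$. This exceeds $1/2$ for large $N_{\mathcal O}$. Since $q(u,0)\ge1/4$, inequality (3) with $x_0=x^*$ then requires $1/8\le 9C^2\alpha/2$. No $C$ independent of both $\alpha$ and $N_{\mathcal O}$ can satisfy this.

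## 5 Conclusions

The main convergence theorem of OBProx-SG follows from one averaging identity and one optimality condition, both shared by the two steps. The proof also shows that the zero-mean condition of [2] is restrictive, since it forces all mini-batches onto the same branch of the soft threshold. Part (i) is false without this condition, and we leave open whether part (ii) needs it. The separate results of [2] for the variant $N_{\mathcal O}=\infty$ are not treated here.

## Appendix A. Proof of Theorem 1

We take $\mathcal X$ convex with non-empty interior. The last paragraph covers $\mathcal X=\mathcal L$.

Fix $k$, write $\alpha=\alpha_k$, and let $\mathbb E_k$ be the expectation over $\mathcal B_k$ given the past. Let $\bar x$ be the point that iteration $k$ would produce from $x_k$ with $\nabla f$ in place of $\nabla f_{\mathcal B_k}$. Define the linearized objective and its noise-free decrease by

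$$
\ell(y):=f(x_k)+\langle\nabla f(x_k),y-x_k\rangle+\lambda\|y\|_1,\qquad D_k:=F(x_k)-\ell(\bar x).
$$

**Lemma 1.** *If $\alpha<1/L$, then $\mathbb E_k\,\ell(x_{k+1})=\ell(\bar x)$ for either kind of step.*

*Proof.* Fix a coordinate $i$. For $x\in\mathcal X$ put

$$
z_{\mathcal B}:=[x-\alpha\nabla f_{\mathcal B}(x)]_i,\qquad z:=\mathbb E_k z_{\mathcal B}=[x-\alpha\nabla f(x)]_i,
$$

where $\mathcal B$ ranges over the finitely many possible values of $\mathcal B_k$. With $\tau:=\alpha\lambda$ and $S:=S_\tau$, we claim that

$$
\mathbb E_k S(z_{\mathcal B})=S(z)\qquad\text{and}\qquad \mathbb E_k|S(z_{\mathcal B})|=|S(z)|.\tag{4}
$$

The first identity is Assumption 1(b). By continuity, it suffices to prove the second at interior points $x$, which are dense in $\mathcal X$. It follows from the first once we show that no two values $S(z_{\mathcal B})$ have opposite signs.

- Let $z\ge\tau$. The inequality $S(z_{\mathcal B})\ge z_{\mathcal B}-\tau$ always holds, and both sides have mean $z-\tau$. So it is an equality for every $\mathcal B$, which means $z_{\mathcal B}\ge\tau$. The case $z\le-\tau$ is symmetric.
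- Let $|z|<\tau$, and increase $[x]_i$ by a small $t>0$. Then $S(z)$ stays zero, while each $z_{\mathcal B}$ grows by at least $(1-\alpha L)t>0$. No $S(z_{\mathcal B})$ decreases, and any non-zero one strictly increases. Their mean stays zero by (b), so all of them were zero.

This proves (4). Now take $x=x_k$. In either step, $[x_{k+1}]_i$ and its absolute value are fixed linear combinations of $S(z_{\mathcal B_k})$ and $|S(z_{\mathcal B_k})|$. For the Orthant Step, this follows from (2) and $\max\{a,0\}=(a+|a|)/2$. Hence $\mathbb E_kx_{k+1}=\bar x$ and $\mathbb E_k\|x_{k+1}\|_1=\|\bar x\|_1$. ∎

**Lemma 2.** *We always have $D_k\ge0$. If $k\in\mathcal P$, then $D_k\ge\alpha\|\mathcal G_\alpha(x_k)\|^2$. If in addition $f$ is $\mu$-strongly convex and $\alpha\le\frac1{2\mu}$, then $D_k\ge2\alpha\mu\,[F(x_k)-F^*]$.*

*Proof.* The point $\bar x$ minimizes $\ell(y)+\frac1{2\alpha}\|y-x_k\|^2$ over $Q$, where $Q=\mathbb R^n$ if $k\in\mathcal P$ and $Q=\mathcal O_k$ otherwise. With $g:=(x_k-\bar x)/\alpha$, the optimality condition is

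$$
\ell(y)\ge\ell(\bar x)+\langle g,y-\bar x\rangle\qquad\text{for all }y\in Q.\tag{5}
$$

Taking $y=x_k$ gives $D_k\ge\alpha\|g\|^2$. This proves the first two claims, because $g=\mathcal G_\alpha(x_k)$ for $k\in\mathcal P$. For the third, strong convexity and (5) at $y=x^*$ give

$$
\begin{aligned}
F^*&\ge\ell(x^*)+\tfrac\mu2\|x^*-x_k\|^2\\
&\ge\ell(\bar x)+\alpha\|g\|^2+\langle g,x^*-x_k\rangle+\tfrac\mu2\|x^*-x_k\|^2\\
&\ge\ell(\bar x)-\big(\tfrac1{2\mu}-\alpha\big)\|g\|^2 .
\end{aligned}
$$

Since $\|g\|^2\le D_k/\alpha$, we get $F(x_k)-F^*\le D_k+\big(\frac1{2\mu}-\alpha\big)\frac{D_k}{\alpha}=\frac{D_k}{2\alpha\mu}$. ∎

*Proof of Theorem 1.* The maps $S_{\alpha\lambda}$ and $\operatorname{Proj}_{\mathcal O_k}$ are non-expansive, and $x_k=S_{\alpha\lambda}(x_k+\alpha\lambda s)=\operatorname{Proj}_{\mathcal O_k}(x_k)$. So either step satisfies

$$
\|x_{k+1}-x_k\|\le\alpha\|\nabla\widetilde F_{\mathcal B_k}(x_k)\|\le\alpha M .
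$$

Because $\nabla f=\mathbb E\nabla f_{\mathcal B_k}$ is $L$-Lipschitz on $\mathcal X$, we also have

$$
F(x_{k+1})\le\ell(x_{k+1})+\tfrac L2\|x_{k+1}-x_k\|^2.\tag{6}
$$

Whenever $\alpha_k<1/L$, Lemma 1 therefore gives

$$
\mathbb E_kF(x_{k+1})\le F(x_k)-D_k+\tfrac12LM^2\alpha_k^2.\tag{7}
$$

Put $\Delta_k:=\mathbb E[F(x_k)-F^*]\ge0$. It is finite because $x_k$ takes finitely many values.

(i) Choose $k_0$ such that $\alpha_k<1/L$ for all $k\ge k_0$. Summing (7) and using Lemma 2,

$$
\sum_{k\in\mathcal P,\ k\ge k_0}\alpha_k\,\mathbb E\|\mathcal G_{\alpha_k}(x_k)\|^2\le\Delta_{k_0}+\tfrac12LM^2\sum_k\alpha_k^2<\infty .
$$

The claim follows from $\sum_{k\in\mathcal P}\alpha_k=\infty$.

(ii) Let $\rho:=1-2\alpha\mu$ and $b:=\frac12LM^2\alpha^2$. By (7) and Lemma 2, $\Delta_{k+1}\le\rho\Delta_k+b$ for $k\in\mathcal P$, and $\Delta_{k+1}\le\Delta_k+b$ otherwise. Thus

$$
\Delta_{k+1}\le\rho^{\kappa_{\mathcal P}}\Delta_0+b\sum_{j=0}^k\rho^{|\mathcal P\cap\{j+1,\dots,k\}|}.
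$$

At most $N_{\mathcal O}$ Orthant Steps are consecutive, so each exponent occurs at most $N_{\mathcal O}+1$ times. The last term is therefore at most $\frac{(N_{\mathcal O}+1)b}{1-\rho}=\frac{LC^2}{2\mu}\alpha$. ∎

**The case $\mathcal X=\mathcal L$.** The shape of $\mathcal X$ was used only for the density of interior points and for (6). We check that (7) still holds.

Suppose $x_k$ is not a limit of interior points of $\mathcal L$. Then it has a neighborhood disjoint from the open set $\{F<F(x_0)\}$, so it is a local minimizer with $F(x_k)=F(x_0)$. Hence $\bar x=x_k$ and $D_k=0$, and (7) follows from $x_{k+1}\in\mathcal L$.

Otherwise Lemma 1 holds as proved. Inequality (6) needs an argument only if the segment $y_t:=x_k+t(x_{k+1}-x_k)$, $0\le t\le1$, leaves $\mathcal L$. In that case put

$$
\varphi(t):=F(y_t),\qquad \psi(t):=\ell(y_t)+\tfrac L2\|y_t-x_k\|^2,\qquad a:=\inf\{t\in[0,1]:y_t\notin\mathcal L\}.
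$$

The Lipschitz bound holds along $[0,a]$. It gives $\psi(a)\ge\varphi(a)=F(x_0)$ and, for right derivatives, $\psi'(a)\ge\varphi'(a)\ge0$. Since $\psi$ is convex, $\psi(1)\ge F(x_0)\ge\varphi(1)$, which is (6). ∎
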